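\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Problem}{Problem}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ID}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\gloc}{\mathbf g^{\mathrm{loc}}}

\title{Deep Structured Teams with Correlated Gaussian Noise: Worst-Case Thresholds $\sqrt n$ and $n/\log n$ for the Optimality of Linear Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

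\begin{document}
\maketitle

\begin{abstract}
We study linear quadratic Gaussian deep structured teams in which each of $n$ agents observes its own noisy measurement and a weighted average of all measurements. Arabneydi and Aghdam solved this problem for i.i.d.\ noises and left the non-i.i.d.\ case open. We allow the noises to be heterogeneous and correlated across agents, with joint covariances of norm at most of order $\Lambda\in[1,n]$. We assume a bounded horizon, bounded dimensions and coefficients, uniformly positive control weights, and nondegenerate sensor noise (for each agent at the first step and jointly afterwards). Over this class we determine the worst-case loss of linear strategies, up to constants. If $\Lambda\le c_1\sqrt n$, the loss is exactly zero: the optimal strategy is unique and linear, although the information structure is non-classical and the centralized cost may be unattainable. If $\Lambda\ge c_2\sqrt n$, the worst-case loss is of order $\min\{1,(\Lambda/n)\log(\Lambda^2/n)\}$. Hence linear strategies are asymptotically optimal, uniformly over the class, if and only if $\Lambda=o(n/\log n)$, and in that case one Riccati equation and local Kalman filters suffice. The main tool is a bound on the information that any nonlinear strategy can send through the shared average.
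\end{abstract}

\section{Introduction}

Large populations of controllers, such as the loads of a power grid or the vehicles of a fleet, cannot exchange all of their data. A practical alternative is to broadcast one aggregate of their measurements. The disturbances in these populations are seldom independent, because nearby agents face the same weather, demand or traffic. The aggregate then has a second use. Agents who have learned about a common disturbance can move it deliberately, and so inform the others.

Such signaling is the main obstacle in decentralized control. Linear strategies are optimal for linear quadratic Gaussian (LQG) teams that are static~\cite{Radner} or partially nested~\cite{HoChu}. Under non-classical information they can be suboptimal~\cite{Wits}, even by an unbounded factor~\cite{MitterSahai}. Positive results cover special costs~\cite{BansalBasar} and weak-coupling or weak-signal limits~\cite{SrikantBasar,WuVerdu}. Lu and Li~\cite{LuLi} recently found the exact region of linear optimality in Witsenhausen's scalar two-stage problem. For mean-field LQG teams, there are asymptotic results~\cite{HCM,HuangYang} and exact results under convex or partially nested structure~\cite{SanjariYuksel}.

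In \emph{deep structured teams}, the agents interact through weighted averages of their states and actions. When states are observed perfectly, sharing the average state achieves the centralized cost~\cite{ArabMahajan,ArabGauge}. Arabneydi and Aghdam~\cite{Source} proved the same for noisy measurements and i.i.d.\ Gaussian noises, with a solution given by two Riccati equations and two Kalman filters. They asked whether a low-dimensional solution survives without the i.i.d.\ assumption. Comparison with the centralized solution cannot settle this, because correlation within pairs of agents can already make decentralization cost a constant per agent (Remark~\ref{rem:central}). It is then no longer clear that the optimal strategy is linear.

In this paper, we find how much correlation the linear theory tolerates. As in approximate factor models~\cite{Chamberlain}, we measure dependence by the order $\Lambda$ of the largest eigenvalue of the joint noise covariance. Independent agents have $\Lambda=1$, independent clusters of size $L$ have $\Lambda\le L$, and a common noise has $\Lambda$ of order $n$. Let $\Delta(n,\Lambda)$ be the largest gap between the best linear cost and the optimal cost, over all models with bounded horizon and data, uniformly positive control weights and nondegenerate sensor noise (Assumptions~\ref{as:data} and~\ref{as:noise}). We prove that
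\begin{equation}\label{eq:law}
\Delta(n,\Lambda)=0\quad\text{if }\Lambda\le c_1\sqrt n,\qquad
\Delta(n,\Lambda)\asymp\min\Big\{1,\frac{\Lambda}{n}\log\frac{\Lambda^2}{n}\Big\}\quad\text{if }\Lambda\ge c_2\sqrt n.
\end{equation}
Below the first threshold, the optimal strategy keeps the form found in~\cite{Source}: a local Riccati gain acts on the local state estimate, and the only other term is the estimate of one common vector. A second threshold lies at $n/\log n$. Averages of the noises vanish as soon as $\Lambda=o(n)$, so the law of large numbers alone does not make linear strategies asymptotically optimal.

The orders in~\eqref{eq:law} have a simple explanation. After scaling, the shared average is a channel with unit noise. A cluster of $\Lambda$ agents can send an amplitude $s$ at total cost $s^2n/\Lambda$, since their actions add coherently, as on a Gaussian multiple access channel with correlated sources~\cite{Lapidoth}. Each bit about a common disturbance is worth about $\Lambda$, and the net gain is $\Lambda\log s-s^2n/\Lambda$. The difficulty is the converse. Feedback can create new dependence between the agents, nonlinear strategies can act on arbitrarily rare events, and the best linear strategy may itself signal. We show that the deviation of any strategy in the average action is the sum of a publicly known term, a short discrete message, and a residual that can be hidden in the sensor noise. The general plan of expanding the cost around a stationary linear strategy and bounding the informational gain by relative entropy also appears in~\cite{LuLi}. To handle many correlated agents and many stages, we combine the above decomposition with the Gaussian Brascamp--Lieb inequality~\cite{CDP}.

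Section~\ref{sec:problem} states the model. Section~\ref{sec:bound} derives the signaling bound in five steps. Section~\ref{sec:main} contains the main theorems, and Section~\ref{sec:conclusions} concludes.

\section{Problem formulation}\label{sec:problem}

We write $\mathbb N_n=\{1,\ldots,n\}$ and $x_{1:t}=(x_1,\ldots,x_t)$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_q$ denote the Euclidean, operator and $L^q$ norms, $\ID$ is an indicator, and $D(\pi\|\gamma)$ is relative entropy. Bold letters stack variables over agents, and omitting the time index stacks them over time.

Consider $n$ agents with influence factors $\alpha_i$, where $\frac1n\sum_i\alpha_i^2=1$. Put $\bar x_t=\frac1n\sum_i\alpha_ix^i_t$, and define $\bar u_t$ and $\bar y_t$ in the same way. For $i\in\mathbb N_n$ and $t\in\mathbb N_T$,
\begin{equation}\label{eq:model}
x^i_{t+1}=A_tx^i_t+B_tu^i_t+w^i_t+\alpha_i(\bar A_t\bar x_t+\bar B_t\bar u_t),\qquad
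y^i_t=C_tx^i_t+v^i_t+\alpha_i\bar C_t\bar x_t.
\end{equation}
The information structure is the imperfect deep state sharing of~\cite{Source}:
\begin{equation}
u^i_t=g^i_t(I^i_t)\in\mathbb R^{d_u},\qquad I^i_t=(y^i_{1:t},\bar y_{1:t}),\tag{IDSS}
\end{equation}
where the $g^i_t$ are arbitrary Borel functions. The cost of the strategy $\mathbf g=(g^i_t)$ is
\[
J(\mathbf g)=\frac1n\E\sum_{t=1}^T\sum_{i=1}^n\big[(x^i_t)^\intercal Q_tx^i_t+(u^i_t)^\intercal R_tu^i_t+\bar x_t^\intercal\bar Q_t\bar x_t+\bar u_t^\intercal\bar R_t\bar u_t\big].
\]
The vectors $\mathbf x_1,\mathbf w_1,\ldots,\mathbf w_T,\mathbf v_1,\ldots,\mathbf v_T$ are independent and centered Gaussian. Within each vector, the components of different agents may have different laws and may be correlated. Fix $\kappa\ge3$ and let $\Lambda\in[1,n]$.

\begin{Assumption}\label{as:data}
The horizon, the dimensions of $x^i_t,u^i_t,y^i_t$, the numbers $|\alpha_i|$ and the norms of all system and cost matrices are at most $\kappa$. The cost matrices are symmetric, with $Q_t,\,Q_t+\bar Q_t\succeq0$ and $R_t,\,R_t+\bar R_t\succeq\kappa^{-1}\mathbf I$.
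\end{Assumption}

\begin{Assumption}\label{as:noise}
The covariances of $x^i_1,w^i_t,v^i_t$ are at most $\kappa\mathbf I$, and those of $\mathbf x_1,\mathbf w_t,\mathbf v_t$ are at most $\kappa\Lambda\mathbf I$. In addition, $\Cov(v^i_1)\succeq\kappa^{-1}\mathbf I$ for every $i$, and $\Cov(\mathbf v_t)\succeq\kappa^{-1}\mathbf I$ for $t\ge2$.
\end{Assumption}

\begin{Remark}
\emph{The noise terms of~\cite{Source}, such as $S_tv^i_t+\alpha_i\bar S_t\bar v_t$, are absorbed here into $w^i_t$ and $v^i_t$. That model, with nondegenerate sensor noise, is a case of $\Lambda=1$. Nonzero means add a separate, strictly convex, deterministic problem for $\E\mathbf u$, and turn linear strategies into affine ones.}
\end{Remark}

Let $J^{\mathrm{opt}}$ and $J^{\mathrm{lin}}$ be the infima of $J$ over all strategies and over linear strategies.

\begin{Problem}\label{prob}
Determine $\Delta(n,\Lambda)=\sup(J^{\mathrm{lin}}-J^{\mathrm{opt}})$, where the supremum is over all models satisfying Assumptions~\ref{as:data} and~\ref{as:noise}. Find the structure of the optimal strategy when it is linear.
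\end{Problem}

Both assumptions are in force from now on. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the positive constants $c,c',c_1,c_2$, depend only on $\kappa$.

We use one benchmark throughout. Starting from $P_{T+1}=0$, let
\begin{equation}\label{eq:riccati}
\theta_t=-(R_t+B_t^\intercal P_{t+1}B_t)^{-1}B_t^\intercal P_{t+1}A_t,\qquad P_t=Q_t+A_t^\intercal P_{t+1}(A_t+B_t\theta_t).
\end{equation}
An \emph{isolated} agent is one for which all barred matrices are zero and $\bar y$ is not observed. Let $L^i_t$ be the Kalman gain of isolated agent $i$, which depends only on its own noise covariances. The \emph{local strategy} $\gloc$ applies the isolated agent's LQG controller to the true measurements:
\begin{equation}\label{eq:local}
u^i_t=\theta_t\check x^i_{t|t},\quad
\check x^i_{t|t}=\check x^i_{t|t-1}+L^i_t(y^i_t-C_t\check x^i_{t|t-1}),\quad
\check x^i_{t+1|t}=A_t\check x^i_{t|t}+B_tu^i_t,\quad \check x^i_{1|0}=0.
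\end{equation}

\section{Derivation of the signaling bound}\label{sec:bound}

We begin with two lemmas on Gaussian vectors. Say that jointly Gaussian vectors $Y_1,\ldots,Y_n$ have \emph{index} at most $\Lambda$ if
\[
\Cov(Y_1,\ldots,Y_n)\preceq\Lambda\,\mathrm{diag}(\Cov Y_1,\ldots,\Cov Y_n).
\]
Let $\mathcal V_i\subset L^2$ be spanned by the centered coordinates of $Y_i$, and let $\Pi_{\mathcal V}$ denote orthogonal projection onto $\mathcal V$. An equivalent condition is $\sum_i\Pi_{\mathcal V_i}\preceq\Lambda\mathbf I$.

\begin{Lemma}[Standard inequalities]\label{lem:standard}
For probability measures $\pi,\gamma$ and a function $U$ that is nonnegative or $\pi$-integrable,
\begin{equation}\label{eq:DV}
\E_\pi U\le D(\pi\|\gamma)+\log\E_\gamma e^U.
\end{equation}
If $U$ is a nonnegative quadratic form of a centered Gaussian vector and $\E U\le1$, then $\E e^{U/4}\le\sqrt2$. If the $Y_i$ have index at most $\Lambda$, then for nonnegative Borel functions $\phi_i$,
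\begin{equation}\label{eq:BL}
\E\prod_i\phi_i(Y_i)^{1/\Lambda}\le\prod_i\big(\E\phi_i(Y_i)\big)^{1/\Lambda}.
\end{equation}
If instead $|\phi_i|\le1$, $X=\Lambda^{-1}\sum_i\phi_i(Y_i)$ and $s\ge\Lambda^{-1}\sum_i\E\phi_i(Y_i)^2$, then
\begin{equation}\label{eq:bennett}
\log\E e^{\lambda(X-\E X)}\le s(e^{|\lambda|}-1-|\lambda|),\qquad \Var X\le s,\qquad \mathbb P(|X-\E X|>k)\le2e\,s^k
\end{equation}
for all $\lambda\in\mathbb R$ and $k>0$.
\end{Lemma}
\begin{proof}
Inequality~\eqref{eq:DV} is the Donsker--Varadhan inequality~\cite[Ch.~4]{BLM}. The bound on quadratic forms follows by diagonalization and Jensen's inequality. Inequality~\eqref{eq:BL} is~\cite[Theorem~1(i)]{CDP}. For~\eqref{eq:bennett}, we follow Bennett's argument with a H\"older-type inequality in place of independence, as in~\cite{JansonLD}. Apply~\eqref{eq:BL} to $e^{\lambda\phi_i}\le1+\lambda\phi_i+\phi_i^2(e^{|\lambda|}-1-|\lambda|)$. Then let $\lambda\to0$ for the variance, and take $\lambda=\pm\log(1/s)$ for the tail when $s<1$.
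\end{proof}

\begin{Lemma}[Conditioning on a few variables]\label{lem:cond}
Let the $Y_i$ have index at most $\Lambda$. Let $\mathcal W$ be a $k$-dimensional space of centered variables, all variables being jointly Gaussian.
\begin{enumerate}
\item[(a)] Conditionally on $\mathcal W$, the $Y_i$ have index at most $2(k+1)\Lambda$.
\item[(b)] If centered scalars $X_i\perp\mathcal V_i$ satisfy $\Var X_i\le1$ and $\Cov(X_1,\ldots,X_n)\preceq\Lambda\mathbf I$, then $\sum_i\|\Pi_{\mathcal V_i+\mathcal W}X_i\|_2^2\le4k\Lambda$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Since $\sum_i\mathrm{tr}(\Pi_{\mathcal W}\Pi_{\mathcal V_i}\Pi_{\mathcal W})\le k\Lambda$, at most $2k\Lambda$ indices have $\|\Pi_{\mathcal V_i}\Pi_{\mathcal W}\|^2>1/2$. For any other index, $\|U+U'\|_2^2\ge\frac12\max\{\|U\|_2^2,\|U'\|_2^2\}$ for $U\in\mathcal V_i$ and $U'\in\mathcal W$. Hence $\|\Pi_{\mathcal V_i+\mathcal W}X\|_2^2$ is at most $2\|\Pi_{\mathcal V_i}X\|_2^2$ if $X\perp\mathcal W$, and at most $2\|\Pi_{\mathcal W}X\|_2^2$ if $X\perp\mathcal V_i$. Sum these bounds, using the trivial bound $\|X\|_2^2$ for the exceptional indices. For (b), note that $\sum_i\|\Pi_{\mathcal W}X_i\|_2^2\le k\Lambda$.
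\end{proof}

\subsection{Step 1: Gauge transformation and regular strategies}

Put $a_i=\alpha_i/\sqrt n$ and $\av f=\sum_ia_if^i$, so that $\sum_ia_i^2=1$ and $a_i^2\le\kappa^2/n$. Let $\xi^i=(x^i_1,w^i,v^i)$ and $\bxi_{\le t}=(\mathbf x_1,\mathbf w_{1:t-1},\mathbf v_{1:t})$. Let $\omega^i+Gu^i$ be the output of isolated agent $i$. Here $\omega^i$ equals $v^i$ plus a linear function of $(x^i_1,w^i)$, so $\Cov\omega^i\succeq\kappa^{-1}\mathbf I$.

Under the gauge transformation of~\cite{ArabGauge,Source}, the variables $x^i-\alpha_i\bar x$ follow the isolated dynamics, and $\bar x$ follows a system of the same dimension. Adding the two solutions gives
\begin{equation}\label{eq:lifted}
o^i:=y^i-Gu^i=\omega^i+a_i(\Phi\av\xi+\tilde G\mu),\qquad z:=\av y=\av o+G\mu,
\end{equation}
where $\mu=\av u$ is the \emph{deep input}. The matrices $G,\tilde G$ are strictly causal, that is, strictly block lower triangular in time, and $\Phi\av\xi$ does not involve $\mathbf v$. In the same way,
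\begin{equation}\label{eq:cost}
nJ=\E[\mathbf u^\intercal\mathbf H\mathbf u+2\mathbf b^\intercal\mathbf u]+\text{const},\qquad
(\mathbf H\mathbf u+\mathbf b)^i=H_0u^i+\Psi\xi^i+a_i(\tilde H\av u+\tilde\Psi\av\xi).
\end{equation}
The matrices $H_0,\Psi$ describe the cost of an isolated agent, and $\mathbf H,H_0\succeq\kappa^{-1}\mathbf I$. All these matrices have norm $O(1)$.

An agent can compute its own past actions. We may therefore regard $g^i_t$ as a function of $(o^i_{1:t},z_{1:t})$. Linear strategies take the form $u^i=K_io^i+N_iz$ with causal matrices $K_i,N_i$.

Let $u^{\circ,i}=K^\circ_i\omega^i$ be the optimal action of isolated agent $i$. Since $\E|u^{\circ,i}|^2\lesssim1$, we have $\|K_i^\circ\|\lesssim1$. Call a linear strategy \emph{regular} if
\begin{equation}\label{eq:regular}
\E|\mathbf u-\mathbf u^\circ|^2\lesssim\Lambda.
\end{equation}
We use~\eqref{eq:regular} with two values of the implied constant, each depending only on $\kappa$.

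The local strategy is $u^i=K^\circ_io^i$, and it is regular. Indeed, with $\bar K^\circ=\sum_ia_i^2K_i^\circ$ it satisfies
\[
(\mathbf I-\bar K^\circ\tilde G)\av u=\av{u^\circ}+\bar K^\circ\Phi\av\xi,\qquad u^i-u^{\circ,i}=a_iK_i^\circ(\Phi\av\xi+\tilde G\av u).
\]
By strict causality, $\mathbf I-\bar K^\circ\tilde G$ has an inverse of norm $O(1)$. So $\E|\av u|^2\lesssim\Lambda$, and~\eqref{eq:regular} follows.

\emph{For the rest of this section, $\mathbf g^*=(K_i,N_i)_i$ is regular and $\Lambda/n$ is below a sufficiently small constant.} Let $\mathbf o^*,z^*,\mathbf u^*$ be the closed-loop variables of $\mathbf g^*$, viewed as linear functions of $\bxi$. By~\eqref{eq:lifted}--\eqref{eq:regular},
\begin{equation}\label{eq:apriori}
\E|\mathbf u^*|^2\lesssim n,\qquad
\|\Cov\mathbf u^*\|+\|\Cov\mathbf o^*\|+\|\Cov(\mathbf H\mathbf u^*+\mathbf b)\|\lesssim\Lambda,\qquad
\Cov o^{*,i}\succeq c\mathbf I.
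\end{equation}
The last bound holds because $\E|o^{*,i}-\omega^i|^2\lesssim\Lambda/n$.

\subsection{Step 2: Hiding a disturbance in the sensor noise}

Given a sequence $\chi$, define the \emph{virtual system} $(\hat{\mathbf o},\hat z,\hat{\mathbf u})$ by the right-hand sides of~\eqref{eq:lifted}, with
\[
\hat u^i=K_i\hat o^i+N_i\hat z\qquad\text{and deep input}\qquad\hat\mu=\av{\hat u}+\chi.
\]
Then $\hat{\mathbf u}=\mathbf u^*+\Theta\chi$ for a strictly causal matrix $\Theta$.

Since $z$ is an exact function of the local measurements, no shift of the noise can in general imitate $\chi$ for all agents at once. It can do so for a fixed fraction of them. As $a_i^2\le1/3$, we can split $\mathbb N_n$ into two \emph{groups}, each with $\sum a_i^2\ge1/3$. We also note that if $U$ is a linear function of $\bxi$ and $h$ is supported on the coordinates $\mathbf v_{2:T}$, then Assumption~\ref{as:noise} gives
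\begin{equation}\label{eq:shift}
|U(h)|^2\le\kappa\|\Cov U\|\,|h|^2.
\end{equation}

\begin{Lemma}[Masking]\label{lem:mask}
For each group $\I$ there is a strictly causal matrix $\Gamma_\I$ of norm $O(1)$, with range in the coordinates $\mathbf v_{2:T}$, such that $\bxi^\I:=\bxi+\Gamma_\I\chi$ satisfies
\begin{equation}\label{eq:mask}
\hat z=z^*(\bxi^\I),\qquad \hat o^i=o^{*,i}(\bxi^\I),\qquad \hat u^i=u^{*,i}(\bxi^\I),\qquad i\in\I,
\end{equation}
for all $\bxi$ and $\chi$. Moreover, $\|\Theta\|^2\lesssim\Lambda$.
\end{Lemma}
\begin{proof}
Let $K'_j$ be $K_j$ with its time-one columns set to zero. Put
\[
\beta=\sum_{j\notin\I}a_j^2,\qquad \bar K=\sum_{j\notin\I}a_j^2K_j',\qquad k=(\beta\mathbf I+G\bar K)^{-1}G\chi.
\]
Then $k_1=0$ and $\beta k=G(\chi-\bar Kk)$. Let $\Gamma_\I\chi$ add $a_j[\tilde G(\chi-\bar Kk)+\ID(j\notin\I)k]$ to $v^j$, for every $j$. The observations $o^j=\hat o^j+a_j\ID(j\notin\I)k$ and $z=\hat z$ produce, under $\mathbf g^*$, the deep input $\hat\mu-(\chi-\bar Kk)$. Substitution shows that they solve~\eqref{eq:lifted} with noise $\bxi^\I$. The closed loop has a unique solution, so~\eqref{eq:mask} holds.

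To bound $\Gamma_\I$, it suffices to show that $\sum_ia_i^2\|K'_{i,t}\|^2\lesssim1$ for every block row $K'_{i,t}$. We use induction on $t$, starting from $K'_{i,1}=0$. Fix $i$, let $\I$ be its group, and take a sequence $h$ with $h_1=0$. Choose
\[
v^i=h,\qquad v^j=-a_ia_jh/\beta\ \ (j\notin\I),\qquad \chi=-a_i(K'_i-\bar K/\beta)h,
\]
with all other entries of $\bxi$ zero. The virtual system then has $\hat{\mathbf o}=\mathbf v$, $\hat z=0$ and $\hat\mu=0$. Thus $K'_{i,t}h=u_t^{*,i}(\bxi^\I)$. The vector $\bxi^\I_{\le t}$ involves only rows before $t$ of the $K'_j$, so its norm is $O(|h|)$ by induction. By~\eqref{eq:shift}, $\|K'_{i,t}\|^2\lesssim\E|u^{*,i}_t|^2$. Multiplying by $a_i^2\le\kappa^2/n$ and using~\eqref{eq:apriori} completes the induction.

Finally, $|\Theta\chi|^2\le\sum_\I|\mathbf u^*(\Gamma_\I\chi)|^2\lesssim\Lambda|\chi|^2$ by~\eqref{eq:apriori}--\eqref{eq:mask}.
\end{proof}

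Define the following linear functions of $\bxi_{\le t}$:
\[
\boldsymbol\psi_t=\E[(\mathbf H\mathbf u^*+\mathbf b)_t\mid\bxi_{\le t}],\quad
\psi^{\circ,i}_t=\E[(H_0u^{\circ,i}+\Psi\xi^i)_t\mid\bxi_{\le t}],\quad
p_t=\E[(\Theta^\intercal(\mathbf H\mathbf u^*+\mathbf b))_t\mid\bxi_{\le t}].
\]
The vector $p_t\in\mathbb R^{d_u}$ prices the effect of a disturbance at time $t$ on later actions. Optimality of $u^{\circ,i}$ gives $\psi^{\circ,i}_t\perp\omega^i_{1:t}$. From~\eqref{eq:cost}--\eqref{eq:apriori} and Lemma~\ref{lem:mask},
\begin{equation}\label{eq:psi}
\E|\psi^{\circ,i}_t|^2\lesssim1,\qquad
\|\Cov\boldsymbol\psi^\circ_t\|+\|\Cov\boldsymbol\psi_t\|+\E|\boldsymbol\psi_t-\boldsymbol\psi^\circ_t|^2\lesssim\Lambda,\qquad
\E|p_t|^2\lesssim\Lambda^2.
\end{equation}
Let $\mathbf g$ be any strategy of finite cost, with actions $\mathbf u$. Let each $\chi_t$ be any square integrable function of $\bxi_{\le t}$, and put $\bdel=\mathbf u-\hat{\mathbf u}$. Then $\mathbf e:=\mathbf u-\mathbf u^*=\bdel+\Theta\chi$, and~\eqref{eq:cost} gives
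\begin{equation}\label{eq:expand}
n\big(J(\mathbf g)-J(\mathbf g^*)\big)=\E[\mathbf e^\intercal\mathbf H\mathbf e]+2\sum_t\E[\boldsymbol\psi_t^\intercal\bdel_t+p_t^\intercal\chi_t].
\end{equation}

\subsection{Step 3: A short description of a sum}

The next lemma is the core of the argument. Let $\gamma$ be a Gaussian measure, and let $Y_i$ be affine statistics with index at most $\Lambda$ under $\gamma$. For arbitrary real Borel functions $f_i=f_i(Y_i)$, put
\[
S=\sum_if_i,\qquad W=\Lambda\sum_if_i^2.
\]
A \emph{code} consists of a constant $\nu_0$, an integer-valued Borel function $M$ called the message, and lengths $\ell:\mathbb Z\to[0,\infty]$ with $\sum_ke^{-\ell(k)}\le1$. Its \emph{residual} is $\chi=S-\nu_0-M$.

\begin{Lemma}[Coding]\label{lem:code}
For a probability measure $\pi$, put $\epsilon=D(\pi\|\gamma)+\E_\pi W$. The following hold with absolute constants, for every $\pi$ with $\epsilon<\infty$, and with codes that do not depend on $\pi$.
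\begin{enumerate}
\item[(a)] There is a code with $\E_\pi[\chi^2+\ell(M)]\lesssim\log(2+\epsilon)$.
\item[(b)] Let $p$ be an affine statistic with $\E_\gamma p=0$ and $\E_\gamma p^2\le1$, and let $p^i=\E_\gamma[p\mid Y_i]$. There is a code with
\[
\E_\pi[\chi^2+\ell(M)]+\Big|\E_\pi\Big[p\chi-\sum_ip^if_i\Big]\Big|\lesssim\epsilon.
\]
\end{enumerate}
\end{Lemma}

Under $\pi$ the $Y_i$ may be strongly dependent, and the variance of $S$ may be far larger than $\epsilon$. Also, each of the two terms inside the absolute value may have mean of order $\sqrt\epsilon$. Exact optimality will come from their cancellation.

\begin{proof}
Write $D=D(\pi\|\gamma)$ and $\E=\E_\gamma$. Replacing $\Lambda$ by $4\Lambda$ changes $\epsilon$ by at most a factor of four. By Lemma~\ref{lem:cond}(a), we may thus assume in (b) that the index is at most $\Lambda$ conditionally on $p$ as well. Put $F_i=\Lambda f_i$, $F_i^0=F_i\ID(|F_i|\le1)$, $h_i=\min\{F_i^2,1\}$ and
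\[
Z=\frac1\Lambda\sum_ih_i,\qquad \tau=\E Z,\qquad \nu_0=\frac1\Lambda\sum_i\E F_i^0,\qquad S_0=\frac1\Lambda\sum_iF_i^0-\nu_0.
\]
We have $Z\le W$. By Cauchy--Schwarz and~\eqref{eq:bennett},
\begin{equation}\label{eq:trunc}
|S-\nu_0-S_0|\le\sqrt{WZ}\le W,\qquad \E S_0^2\le\tau,\qquad \E e^{|S_0|}\le2e^\tau,\qquad \log\E e^{-Z}\le-\tau/4.
\end{equation}
Hence~\eqref{eq:DV} gives $\tau\le4\epsilon$ and $\E_\pi|S_0|\lesssim1+\epsilon$.

\emph{Proof of (a).} Let $M$ be the integer nearest to $S-\nu_0$, and use the lengths $\ell_0(k)=\log3+2\log(1+|k|)$. Then $|\chi|\le1/2$ and $\E_\pi|M|\lesssim1+\epsilon$. Jensen's inequality gives the claim.

\emph{Reductions for (b).} If $p=0$, omit all terms involving $p$ below. Otherwise, scale $p$ to unit variance. Put $r_i=p-p^i$ and $\rho_i=\|p^i\|_2$. Under $\gamma$, the variable $r_i$ is centered, has variance at most one and is independent of $Y_i$. Also $\sum_i\rho_i^2\le\Lambda$.

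The set $\mathcal S=\{i:\rho_i>1/30\}$ has at most $900\Lambda$ elements, so $(\sum_{\mathcal S}f_i)^2\le900W$. Since $\E e^{\pm r_iF_i-F_i^2/2}\le1$, inequality~\eqref{eq:DV} gives $|\E_\pi r_iF_i|\le D+\E_\pi F_i^2/2$. Thus $|\E_\pi\sum_{\mathcal S}r_if_i|\lesssim\epsilon$. We may therefore leave $\sum_{\mathcal S}f_i$ in the residual and code only the other terms. So assume from now on that all $\rho_i\le1/30$.

Let $W'=\Lambda^{-1}\sum_i(p^i)^2$. Then $\E e^{W'/4}\le\sqrt2$ and
\begin{equation}\label{eq:crude}
\Big|\sum_ip^if_i\Big|\le W+W'.
\end{equation}
If $\tau>1/2$, then $\epsilon>1/8$, and the code of (a) works because $\E_\pi[p^2+W']\lesssim1+D$. If $\tau=0$, all $f_i$ vanish almost surely and we take $M=0$, $\ell(0)=0$. It remains to treat $0<\tau\le1/2$.

\emph{A rare event.} Let $\clip$ be the projection of $\mathbb R$ onto $[-1,1]$. Define
\[
X=\frac1\Lambda\sum_i\clip(r_iF_i^0)-p\nu_0,\qquad
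\bar X=\E[X\mid p],\qquad
s=\frac1\Lambda\sum_i\E[\clip(r_iF^0_i)^2\mid p].
\]
Symmetry and independence of $r_i$ give $\E X=0$ and $\E s\le\tau$. We claim that
\begin{equation}\label{eq:L8}
\|\bar X\|_8+\|s\|_8\lesssim\sqrt\tau.
\end{equation}
Let $\mathcal L_i$ be the density of $(p,Y_i)$ relative to the product of its marginals. Mehler's formula reads $\mathcal L_i=\sum_{k\ge0}\rho_i^k\mathsf h_k(p)\mathsf h_k(p^i/\rho_i)$, where $\mathsf h_k$ are the orthonormal Hermite polynomials, and $\mathcal L_i=1$ if $\rho_i=0$. Hypercontractivity gives $\|\mathsf h_k\|_{16}\le15^{k/2}$; see~\cite{JansonGHS} for both facts. Under the product measure, therefore,
\[
\|\mathcal L_i-1\|_{16}\le\sum_{k\ge1}(15\rho_i)^k\le30\rho_i.
\]
Let $\E'$ integrate $Y_i$ against its marginal law, with $p$ held fixed. For $\phi=\clip$ or $\phi=\clip^2$, we have $\E[\phi(r_iF_i^0)\mid p]=\E'[\phi(r_iF^0_i)\mathcal L_i]$. Since $\phi$ is $2$-Lipschitz and $|\phi(x)|\le|x|$,
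\[
\big|\E[\phi(r_iF_i^0)\mid p]-\E'\phi(pF_i^0)\big|\le\E'\Big[|F_i^0|\big(|p-p^i|\,|\mathcal L_i-1|+2|p^i|\big)\Big].
\]
By Cauchy--Schwarz in $\E'$ and then H\"older's inequality, the right-hand side has $L^8$ norm $O(\rho_i\sqrt{\E h_i})$. These errors contribute $O(\sqrt\tau)$, because $\Lambda^{-1}\sum_i\rho_i\sqrt{\E h_i}\le\sqrt\tau$. The remaining terms are $\Lambda^{-1}\sum_i\E'\clip(pF_i^0)-p\nu_0$ and $\Lambda^{-1}\sum_i\E'\clip(pF^0_i)^2$. Both are bounded by $p^2\tau$ in absolute value, as $|x-\clip x|\le x^2$. This proves~\eqref{eq:L8}.

Apply~\eqref{eq:bennett} conditionally on $p$. It gives $\E X^2\le\E\bar X^2+\E s\lesssim\tau$. It also gives $\gamma(|X-\bar X|>8\mid p)\le2e\tau^2$ whenever $s\le\tau^{1/4}$. By~\eqref{eq:L8}, the events $\{s>\tau^{1/4}\}$ and $\{|\bar X|>1\}$ have probability $O(\tau^2)$. Using~\eqref{eq:bennett} for $S_0$ and $Z$ as well, we obtain
\begin{equation}\label{eq:rare}
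\gamma(\mathcal E)\lesssim\tau^2,\qquad \mathcal E:=\{|X|>9\}\cup\{|S_0|>2\}\cup\{Z>3\}.
\end{equation}

\emph{The code.} Let $M=0$ outside $\mathcal E$. On $\mathcal E$, let $M$ be the integer nearest to $S-\nu_0$. Use the lengths $\ell(0)=-\log(1-\tau)\le2\tau$, and $\ell(k)=\log(1/\tau)+\ell_0(k)$ for $k\ne0$.

\emph{Contribution of $\mathcal E$.} On $\mathcal E$, by~\eqref{eq:trunc} and~\eqref{eq:crude},
\[
\chi^2+\ell(M)+\Big|p\chi-\sum_ip^if_i\Big|\lesssim W+\log(1/\tau)+1+|S_0|+p^2+W'.
\]
For $U\ge0$, inequality~\eqref{eq:DV} gives $\E_\pi[U\ID_{\mathcal E}]\le D+\E[e^U\ID_{\mathcal E}]$. By~\eqref{eq:rare}, the last term is $O(\tau)$ for $U=\log(1/\tau)$. By Cauchy--Schwarz, it is also $O(\tau)$ when $U$ is $1$, $|S_0|/2$, $p^2/8$ or $W'/8$. So $\mathcal E$ contributes $O(\epsilon)$.

\emph{Contribution of $\mathcal E^c$.} Here $\chi=S-\nu_0$. With $Z'=\Lambda^{-1}\sum_ih_ir_i^2$, we have
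\[
\chi^2+\ell(M)\le2S_0^2+6W+2\tau,\qquad
\Big|p\chi-\sum_ip^if_i-X\Big|\le\frac1\Lambda\sum_i|r_iF_i-\clip(r_iF_i^0)|\le W+Z'.
\]
For $|U|\le9$, inequality~\eqref{eq:DV} gives $\E_\pi U\le D+\E U+O(\E U^2)$. Take $U=S_0^2\ID_{\mathcal E^c}$ and $U=\pm X\ID_{\mathcal E^c}$, and note that $|\E[X\ID_{\mathcal E^c}]|=|\E[X\ID_{\mathcal E}]|\lesssim\tau$. All three expectations under $\pi$ are then at most $D+O(\tau)$. Finally, on $\mathcal E^c$ the weights $h_i/(3\Lambda)$ sum to at most one. By convexity,
\[
\exp\big(Z'\ID_{\mathcal E^c}/12\big)-1\le\sum_i\frac{h_i}{3\Lambda}\big(e^{r_i^2/4}-1\big).
\]
The right-hand side has mean at most $\tau$, since $r_i$ is independent of $h_i$. By~\eqref{eq:DV}, $\E_\pi[Z'\ID_{\mathcal E^c}]\le12(D+\tau)$. So $\mathcal E^c$ also contributes $O(\epsilon)$.
\end{proof}

\subsection{Step 4: Recursion over time}

Fix a strategy $\mathbf g$ of finite cost. We construct $\chi$ forward in time, together with a sequence $\nu$, so that
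\begin{equation}\label{eq:split}
\av{\delta_t}=\nu_t+\chi_t.
\end{equation}
The messages below serve only the analysis; the agents never receive them.

Let the \emph{public history} $\mathcal P_t$ consist of $\hat z_{1:t}$ and all messages produced before time $t$. Suppose that~\eqref{eq:split} holds before time $t$, and that $\mathcal P_t$ determines $\nu_{1:t-1}$. The true and virtual deep inputs differ by $\nu$. Hence, up to time $t$,
\[
o^i=\hat o^i+a_i\tilde G\nu,\qquad z=\hat z+(G+\tilde G)\nu.
\]
It follows that $\delta^i_t=u^i_t-\hat u^i_t$ is a Borel function of $(\hat o^i_{1:t},\mathcal P_t)$.

Fix a value of $\mathcal P_t$ and a group $\I$. Let $\gamma_t$ be the Gaussian law of $\bxi_{\le t}$ conditioned on $z^*_{1:t}$ taking the value $\hat z_{1:t}$. Let $\pi^\I_t$ be the law of $\bxi^\I_{\le t}$ given $\mathcal P_t$. By~\eqref{eq:apriori} and Lemma~\ref{lem:cond}(a), the statistics $Y_i=o^{*,i}_{1:t}$, $i\in\I$, have index $O(\Lambda)$ under $\gamma_t$. By~\eqref{eq:mask}, their values at $\bxi^\I$ are $\hat o^i_{1:t}$.

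For each coordinate $l\in\mathbb N_{d_u}$, apply Lemma~\ref{lem:code} to $f_i=a_i\delta^i_{t,l}$, $i\in\I$, and evaluate the code at $\bxi^\I_{\le t}$. Call the residual $\chi^\I_{t,l}$. Let $\chi_t=\sum_\I\chi^\I_t$, and let $\nu_{t,l}$ be the sum of $\nu_0+M$ over the two groups. Then~\eqref{eq:split} holds at time $t$, and $\mathcal P_{t+1}$ determines $\nu_t$. The codes are defined by explicit Gaussian integrals, so they are Borel in $\mathcal P_t$. In particular, $\chi_t$ is a Borel function of $\bxi_{\le t}$.

We use either code (a) throughout or code (b) throughout. Code (b) is used only when $p_t\perp z^*_{1:t}$ for all $t$. In that case $p_{t,l}$ is centered under $\gamma_t$, and by~\eqref{eq:psi} we can take $p=c\,p_{t,l}/\Lambda$.

Let $\varepsilon_t$ be the expected sum of all squared residuals and code lengths before time $t$. Put
\[
\varepsilon=\varepsilon_{T+1},\qquad V=\frac\Lambda n\E|\bdel|^2.
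\]

\begin{Lemma}[Information carried by a strategy]\label{lem:info}
The numbers $\varepsilon$ and $V$ are finite. For all $t$ and $\I$,
\begin{equation}\label{eq:entropy}
D\big(\mathrm{law}(\bxi^\I_{\le t})\,\|\,\mathrm{law}(\bxi_{\le t})\big)+\E D(\pi^\I_t\|\gamma_t)\lesssim\varepsilon_t.
\end{equation}
With code (a), $\varepsilon\lesssim\log(2+V)$. With code (b), $\varepsilon\lesssim V$.
\end{Lemma}
\begin{proof}
The shift $(\Gamma_\I\chi)_t$ is a function of $\bxi_{\le t-1}$. By induction, $\bxi^\I_{\le t}$ and $\bxi_{\le t}$ generate the same $\sigma$-field. Given the past, the shift changes only the mean of $\mathbf v_t$, and only for $t\ge2$. The chain rule therefore bounds the first term of~\eqref{eq:entropy} by $\frac\kappa2\E|(\Gamma_\I\chi)_{1:t}|^2\lesssim\varepsilon_t$.

Conditioning both laws on the statistic $z^*_{1:t}$ cannot increase the mean relative entropy. Conditioning the first law further on the messages adds their mutual information with $\bxi^\I_{\le t}$ given $\hat z_{1:t}$. This is at most their entropy given $\hat z_{1:t}$. The lengths used at any time $t'<t$ are determined by $\mathcal P_{t'}$ and satisfy $\sum_ke^{-\ell(k)}\le1$. So this entropy is at most the expected total length, which proves~\eqref{eq:entropy}.

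In each application of Lemma~\ref{lem:code} at time $t$, we have $W\lesssim(\Lambda/n)|\bdel_t|^2$. As $\bdel_t=\mathbf e_t-(\Theta\chi)_t$ and $\Theta$ is strictly causal, finiteness follows by induction. Averaging Lemma~\ref{lem:code} over $\mathcal P_t$ gives $\varepsilon_{t+1}-\varepsilon_t\lesssim\log(2+\varepsilon_t+V)$ for code (a), by Jensen's inequality. For code (b) it gives $\varepsilon_{t+1}-\varepsilon_t\lesssim\varepsilon_t+V$. Iterate from $\varepsilon_1=0$.
\end{proof}

\subsection{Step 5: Cost comparison}

Let $\Pi^i_t$ be the orthogonal projection onto the span of the coordinates of $(o^{*,i}_{1:t},z^*_{1:t})$.

\begin{Proposition}\label{prop:compare}
With either code,
\[
n\big(J(\mathbf g)-J(\mathbf g^*)\big)\ge\frac1{4\kappa}\E|\bdel|^2+2\mathcal R-O(\Lambda\varepsilon),\qquad
\mathcal R:=\sum_t\E\Big[p_t^\intercal\chi_t+\sum_\I\sum_{i\in\I}(\Pi^i_t\psi^i_t)(\bxi^\I)^\intercal\delta^i_t\Big].
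\]
\end{Proposition}
\begin{proof}
In~\eqref{eq:expand}, Lemma~\ref{lem:mask} gives $\E[\mathbf e^\intercal\mathbf H\mathbf e]\ge\frac1{2\kappa}\E|\bdel|^2-O(\Lambda\varepsilon)$. Fix $t$ and $\I$. Put $q^i=\psi^{\circ,i}_t-\Pi^i_t\psi^{\circ,i}_t$ and $\tilde q^i=\psi^i_t-\Pi^i_t\psi^i_t-q^i$. For $i\in\I$,
\[
\psi^i_t(\bxi)=(\Pi^i_t\psi^i_t)(\bxi^\I)+q^i(\bxi^\I)+\tilde q^i(\bxi^\I)-\psi^i_t(\Gamma_\I\chi).
\]
We pair each of the last three terms with $\delta^i_t$, sum over $\I$ and take expectations. We show that each result is $O(\lambda\E|\bdel|^2+\Lambda\varepsilon/\lambda)$ for every $\lambda>0$. A small constant $\lambda$ then gives the claim.

For the last term, this follows from $|\boldsymbol\psi_t(\Gamma_\I\chi)|^2\lesssim\Lambda|\chi|^2$, which holds by~\eqref{eq:shift} and~\eqref{eq:psi}.

For the other two, condition on $\mathcal P_t$ and write $\pi=\pi^\I_t$, $D=D(\pi\|\gamma_t)$. Under $\gamma_t$, the vectors $q^i$ and $\tilde q^i$ keep their centered Gaussian laws. They are independent of $Y_i$, and hence of $\delta^i_t$. Put $\sigma_i^2=\E|\tilde q^i|^2$, so that $\sum_i\sigma_i^2\lesssim\Lambda$ by~\eqref{eq:psi}. When $\sigma_i>0$, apply~\eqref{eq:DV} to $\sigma_i^{-2}(\pm\lambda(\tilde q^i)^\intercal\delta^i_t-\lambda^2|\delta^i_t|^2/2)$ to get
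\[
|\E_\pi(\tilde q^i)^\intercal\delta^i_t|\le\sigma_i^2D/\lambda+\lambda\E_\pi|\delta^i_t|^2/2.
\]
Sum over $i$, average over $\mathcal P_t$ and use~\eqref{eq:entropy}.

For $q^i$, adjoin independent standard Gaussian vectors $\zeta^i$ under both measures. This changes neither $D$ nor the pairing when $q^i$ is replaced by $q^i+\zeta^i$. By~\eqref{eq:apriori} and~\eqref{eq:psi}, each pair $(\psi^{\circ,i}_t+\zeta^i,Y_i)$ has covariance at least $c\mathbf I$ before conditioning, and their joint covariance has norm $O(\Lambda)$. By Lemma~\ref{lem:cond}(a), they have index at most some $\Lambda'\lesssim\Lambda$ under $\gamma_t$. Under $\gamma_t$, the variable
\[
U_i=\pm\lambda(q^i+\zeta^i)^\intercal\delta^i_t-c'\lambda^2|\delta^i_t|^2
\]
is a function of the $i$-th pair, and $\E_{\gamma_t}e^{U_i}\le1$ for a large constant $c'$. Now~\eqref{eq:BL} and~\eqref{eq:DV} give $\E_\pi\sum_iU_i\le\Lambda'D$. Average over $\mathcal P_t$ and use~\eqref{eq:entropy} again.
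\end{proof}

\begin{Proposition}\label{prop:local}
Let $\Lambda/n$ be sufficiently small. Every strategy $\mathbf g$ satisfies
\[
n\big(J(\gloc)-J(\mathbf g)\big)\lesssim\Lambda\log(2+\Lambda^2/n).
\]
If also $\Lambda^2\le n$, then every linear strategy with $J(\mathbf g)\le J(\gloc)$ is regular.
\end{Proposition}
\begin{proof}
Take $\mathbf g^*=\gloc$ and code (a). Let $\mathcal V_i$ be spanned by $\omega^i_{1:t}$, and $\mathcal W$ by $(\av\xi,\av{u^*})$. The range of $\Pi^i_t$ lies in $\mathcal V_i+\mathcal W$, the $\omega^i_{1:t}$ have index $O(\Lambda)$, and $\psi^{\circ,i}_t\perp\mathcal V_i$. Lemma~\ref{lem:cond}(b) and~\eqref{eq:psi} give $\sum_i\E|\Pi^i_t\psi^i_t|^2\lesssim\Lambda$. By~\eqref{eq:DV},~\eqref{eq:entropy} and the bound on quadratic forms in Lemma~\ref{lem:standard},
\[
\sum_i\E|(\Pi^i_t\psi^i_t)(\bxi^\I)|^2\lesssim\Lambda(1+\varepsilon).
\]
Hence $|\mathcal R|\lesssim\Lambda\sqrt\varepsilon+(\Lambda(1+\varepsilon)\E|\bdel|^2)^{1/2}$. Put $d=\E|\bdel|^2/\Lambda$, so that $V=d\Lambda^2/n$. Proposition~\ref{prop:compare} and Lemma~\ref{lem:info} yield
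\[
\frac n\Lambda\big(J(\mathbf g)-J(\gloc)\big)\ge cd-c'\log(2+V)\ge cd-c'\log(1+d)-c'\log(2+\Lambda^2/n).
\]
The first claim follows because $cd-c'\log(1+d)$ is bounded below. Under the conditions of the second claim, we get $d\lesssim1$ and then $\varepsilon\lesssim1$. So $\E|\mathbf e|^2\lesssim\Lambda$, and $\mathbf g$ is regular because $\gloc$ is.
\end{proof}

\section{Main results}\label{sec:main}

The cost of a linear strategy is a polynomial in its gains $(K_i,N_i)_i$. Call the strategy \emph{stationary} if the gradient of this polynomial vanishes.

\subsection{Exact optimality below the threshold}

\begin{Theorem}[Linear optimality]\label{thm:exact}
There is $c_1>0$, depending only on $\kappa$, such that the following hold under Assumptions~\ref{as:data} and~\ref{as:noise} whenever $1\le\Lambda\le c_1\sqrt n$.
\begin{enumerate}
\item[(i)] A linear strategy $\mathbf g^*$ is optimal among all Borel strategies. Its actions are unique almost surely, and every $\mathbf g$ satisfies
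\begin{equation}\label{eq:growth}
J(\mathbf g)-J(\mathbf g^*)\ge\frac cn\E|\mathbf u-\mathbf u^*|^2.
\end{equation}
\item[(ii)] Every stationary linear strategy whose cost is at most $J(\gloc)$ is globally optimal.
\item[(iii)] There are Gaussian vectors $\eta_t\in\mathbb R^{d_u}$, linear in $\bxi$ and common to all agents, with $\E|\eta_t|^2\lesssim\Lambda^2/n$ and
\[
u^{*,i}_t=\theta_t\,\E[x^i_t\mid I^i_t]+\alpha_i\,\E[\eta_t\mid I^i_t],
\]
where $\theta_t$ is given by the Riccati equation~\eqref{eq:riccati}.
\end{enumerate}
\end{Theorem}
\begin{proof}
Since $\Lambda/n\le\Lambda^2/n\le c_1^2$, Section~\ref{sec:bound} applies when $c_1$ is small.

\emph{A best linear strategy exists.} Take a minimizing sequence of linear strategies; $\E|\mathbf u|^2$ is bounded along it. The law of $(o^i_1,z_1)$ does not depend on the strategy, so we may let the gains vanish on the orthogonal complement of its support. Suppose that the rows of the gains before time $t$ converge. Then $\Cov(o^i_{1:t},z_{1:t})$ converges. For $t'\ge2$, the pair $(o^i_{t'},z_{t'})$ contains the fresh noise $(v^i_{t'},\av{v_{t'}})$, which is nondegenerate because $a_i^2<1$. So the limiting covariance is nonsingular on the subspace where the gains act. The rows at time $t$ are therefore bounded, and converge along a subsequence. By induction, a minimizer exists. It is stationary and costs at most $J(\gloc)$.

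Now let $\mathbf g^*$ be any stationary linear strategy with $J(\mathbf g^*)\le J(\gloc)$. It is regular by Proposition~\ref{prop:local}. Proving~\eqref{eq:growth} for it establishes both (i) and (ii).

\emph{First-order conditions.} Perturb the gains by $\lambda(\tilde K_i,\tilde N_i)$, and use~\eqref{eq:expand} with $\chi=\av\delta$. The virtual and true observations then coincide, and $\delta^i=\lambda(\tilde K_io^{*,i}+\tilde N_iz^*)+O(\lambda^2)$ as $\lambda\to0$. The derivative of the cost vanishes for all causal $\tilde K_i,\tilde N_i$, so
\begin{equation}\label{eq:foc}
\Pi^i_t(\psi^i_t+a_ip_t)=0.
\end{equation}
Next consider the actions $u^i=u^{*,i}+\lambda\tilde N_iz^*$. With $\tilde N=\sum_ia_i\tilde N_i$, they produce
\[
z=(\mathbf I+\lambda(G+\tilde G)\tilde N)z^*,\qquad o^i=o^{*,i}+\lambda a_i\tilde G\tilde Nz^*.
\]
These relations are causally invertible. So the actions come from linear strategies whose gains are polynomial in $\lambda$ and equal $(K_i,N_i)$ at $\lambda=0$. Using~\eqref{eq:expand} with $\chi=0$ gives $\psi^i_t\perp z^*_{1:t}$. By~\eqref{eq:foc} for any $i$ with $a_i\ne0$, we get $p_t\perp z^*_{1:t}$. Hence code (b) is available.

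\emph{Global optimality.} Let $\mathbf g$ have finite cost, and use code (b). By~\eqref{eq:foc},
\[
\mathcal R=\sum_{t,\I}\E\Big[p_t(\bxi^\I)^\intercal\chi^\I_t-\sum_{i\in\I}(\Pi^i_tp_t)(\bxi^\I)^\intercal a_i\delta^i_t\Big]-\sum_{t,\I}\E\big[p_t(\Gamma_\I\chi)^\intercal\chi^\I_t\big].
\]
Given $\mathcal P_t$, each coordinate's term in the first bracket is $\Lambda/c$ times the quantity $p\chi-\sum_ip^if_i$ of Lemma~\ref{lem:code}(b). By that lemma and~\eqref{eq:entropy}, the first sum is $O(\Lambda(\varepsilon+V))$. By~\eqref{eq:shift} and~\eqref{eq:psi}, $|p_t(\Gamma_\I\chi)|\lesssim\Lambda|\chi|$, so the second sum is $O(\Lambda\varepsilon)$. Lemma~\ref{lem:info} gives $\varepsilon\lesssim V$. Proposition~\ref{prop:compare} now yields
\[
n\big(J(\mathbf g)-J(\mathbf g^*)\big)\ge\Big(\frac1{4\kappa}-O\Big(\frac{\Lambda^2}n\Big)\Big)\E|\bdel|^2\ge\frac1{8\kappa}\E|\bdel|^2
\]
for small $c_1$. Also $\E|\mathbf e|^2\lesssim\E|\bdel|^2+\Lambda\varepsilon\lesssim\E|\bdel|^2$. This proves~\eqref{eq:growth}.

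\emph{Structure.} Work under $\mathbf g^*$. Write $U^i\equiv_t\tilde U^i$ if there is a linear function $\eta$ of $\bxi$, with $\E|\eta|^2\lesssim\Lambda^2$, such that $\E[U^i-\tilde U^i-a_i\eta\mid I^i_t]=0$ for all $i$. The relation $\equiv_{t+1}$ implies $\equiv_t$. Define costates by $\phi^i_{T+1}=0$ and $\phi^i_t=Q_tx^i_t+A_t^\intercal\phi^i_{t+1}$. The vector $(\mathbf H\mathbf u+\mathbf b)^i_t$ equals $R_tu^i_t+B_t^\intercal\phi^i_{t+1}$ plus $a_i$ times a common linear function of $(\av\xi,\av u)$ of norm $O(1)$. So~\eqref{eq:foc} and~\eqref{eq:model} give
\[
R_tu^i_t+B_t^\intercal\phi^i_{t+1}\equiv_t0,\qquad x^i_{t+1}\equiv_tA_tx^i_t+B_tu^i_t.
\]
If $\phi^i_{t+1}\equiv_tP_{t+1}x^i_{t+1}$, these relations and~\eqref{eq:riccati} give $u^i_t\equiv_t\theta_tx^i_t$ and $\phi^i_t\equiv_tP_tx^i_t$. Backward induction proves (iii), with $\eta_t=\eta/\sqrt n$.
\end{proof}

In the i.i.d.\ case, the solution of~\cite{Source} corresponds to $\eta_t=(\bar\theta_t-\theta_t)\bar x_t$, where $\bar\theta_t$ is the deep Riccati gain. In general, $\eta_t$ also contains the signaling prices $p_t,\ldots,p_T$, and we do not claim a recursive formula for it. By (ii), any stationary point reached by a descent method started at $\gloc$ solves the full nonlinear problem.

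\subsection{Asymptotic approximation}

\begin{Theorem}[Scale-free strategy]\label{thm:upper}
Under Assumptions~\ref{as:data} and~\ref{as:noise}, for all $1\le\Lambda\le n$, the local strategy~\eqref{eq:local} satisfies
\[
J(\gloc)-J^{\mathrm{opt}}\lesssim\min\Big\{1,\frac\Lambda n\log\Big(2+\frac{\Lambda^2}n\Big)\Big\}.
\]
\end{Theorem}
\begin{proof}
The strategy $\gloc$ is regular for every $\Lambda\le n$, so $\E|\mathbf u|^2\lesssim n$ and $J(\gloc)\lesssim1$. As $J^{\mathrm{opt}}\ge0$, this gives the first bound. It also gives the second when $\Lambda/n$ exceeds a fixed constant. Otherwise, apply Proposition~\ref{prop:local}.
\end{proof}

\subsection{Nonlinear signaling above the threshold}

The matching lower bound needs neither coupling nor heterogeneous marginals.

\begin{Theorem}[Loss of linear strategies]\label{thm:lower}
There are absolute constants $c_2,c>0$ with the following property. For $c_2\sqrt n\le\Lambda\le n$, there is a scalar model satisfying Assumptions~\ref{as:data} and~\ref{as:noise}, with $T=3$, $\alpha_i=1$, all barred matrices zero and identically distributed agents, for which
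\[
J^{\mathrm{lin}}-J^{\mathrm{opt}}\ge c\min\Big\{1,\frac\Lambda n\log\frac{\Lambda^2}n\Big\}.
\]
There is also such a model with $\Cov(\mathbf v_1)\succeq c\mathbf I$ and the smaller lower bound $J^{\mathrm{lin}}-J^{\mathrm{opt}}\ge c\Lambda/n$.
\end{Theorem}
\begin{proof}
\emph{The model.} Let $A_t=B_t=C_t=R_t=1$, $Q_1=Q_2=0$, $Q_3=1$ and $\mathbf w=0$. Every $x^i_1$ and $v^i_t$ will be standard normal. Then $o^i_t=x^i_1+v^i_t$. Completing squares, the cost of agent $i$ is
\begin{equation}\label{eq:example}
\tfrac13+\tfrac16\E(x^i_1+3u^i_1)^2+\tfrac12\E(x^i_1+u^i_1+2u^i_2)^2+\E(u^i_3)^2.
\end{equation}
So $u^i_3=0$ is optimal, and $-3u^i_1$ and $-u^i_1-2u^i_2$ are freely chosen estimates of $x^i_1$ at times $1$ and $2$. The local estimates $o^i_1/2$ and $(o^i_1+o^i_2)/3$ have mean square errors $1/2$ and $1/3$, and cost $7/12$.

Let $L\le\Lambda$ be even, and let $2mL\le n$. Form $m$ disjoint clusters, each with $L$ senders and $L$ receivers. Give their members signs $s_i=\pm1$ that sum to zero within each cluster. For $k\in\mathbb N_m$, set
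\[
x^i_1=s_i\vartheta_k\ \text{ for all members of cluster }k,\qquad
v^i_1=\sqrt{1-\sigma^2}\,s_i\varphi_k+\sigma\zeta_i\ \text{ for its senders},
\]
where $0\le\sigma\le2^{-m-12}$. The variables $\vartheta_k,\varphi_k,\zeta_i$ and all remaining $x^i_1,v^i_t$ are independent standard normal. The joint covariances are at most $2L\mathbf I$, so both assumptions hold.

\emph{Linear strategies.} Under a linear strategy, the estimate of agent $i$ at time $t\le2$ lies in the span of $o^i_{1:t}$ and the two Gaussian variables $z_1,z_2$. The $o^i_{1:t}$ have index $O(L)$, and the local estimation errors have joint covariance of norm $O(L)$. By Lemma~\ref{lem:cond}(b), there is an absolute constant $c_0$ such that
\begin{equation}\label{eq:linlower}
nJ^{\mathrm{lin}}\ge7n/12-c_0L.
\end{equation}

\emph{A nonlinear strategy.} Each cluster writes one binary digit into the average. Quantization is the classical device for signaling~\cite{Wits,MitterSahai}. Let $u^i_1=-y^i_1/6+d_i$, where
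\[
d_i=10\cdot2^k\frac{\sqrt n}L\sign(s_iy^i_1)
\]
for the senders of cluster $k$, and $d_i=0$ otherwise. As $x^i_1-y^i_1/2$ is independent of $y^i_1$, this adds $\frac32\sum_id_i^2\le200\cdot4^mn/L$ to the total cost. At time $2$, all agents know
\[
z_2+z_1/6=\av d+\av{x_1}+\av{v_2}.
\]
The last two terms have total variance at most $2$, because the signs are balanced.

Put $b_k=\sign(\vartheta_k+\sqrt{1-\sigma^2}\varphi_k)$. For a sender, $\sign(s_iy^i_1)\ne b_k$ with probability at most $\sigma$. Therefore $\E|\av d-10\sum_k2^kb_k|\le40\cdot2^m\sigma$. The possible values of $10\sum_k2^kb_k$ are $40$ apart and determine all the $b_k$. Rounding $z_2+z_1/6$ to the nearest of them gives estimates $\hat b_k$, which are all correct except with probability at most $4\cdot2^m\sigma+2e^{-25}\le10^{-3}$.

The local error of receiver $i$ in cluster $k$ at time $2$ is $e_i=(x^i_1-v^i_1-v^i_2)/3$. It satisfies $\E[e_is_ib_k]=\E[\vartheta_kb_k]/3\ge1/(3\sqrt\pi)$. By Cauchy--Schwarz,
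\[
\E[e_is_i\hat b_k]\ge\frac1{3\sqrt\pi}-2\sqrt{10^{-3}/3}\ge\frac18.
\]
Let each receiver add $s_i\hat b_k/8$ to its local estimate, which lowers its mean square error by at least $1/64$. All other agents keep their local estimates at time $2$. By~\eqref{eq:example} and~\eqref{eq:linlower},
\[
n(J^{\mathrm{lin}}-J^{\mathrm{opt}})\ge mL/128-c_0L-200\cdot4^mn/L.
\]
This is at least $mL/256$ whenever $4^m\le L^2/n$ and $m\ge m_0:=\lceil256(c_0+200)\rceil$.

\emph{Parameters.} For the first claim, take $\sigma=0$, let $L$ be the largest even integer at most $\min\{\Lambda,n/(2\log n)\}$, and let $m=\lfloor\log_4(L^2/n)\rfloor$. Then $2mL\le n$. The hypothesis forces $n\ge c_2^2$, so $m\ge m_0$ when $c_2$ is large. Moreover, $mL/n\gtrsim\min\{1,(\Lambda/n)\log(\Lambda^2/n)\}$.

For the second claim, take $m=m_0$ and $\sigma=2^{-m_0-12}$, and let $L$ be the largest even integer at most $\min\{\Lambda,n/(2m_0)\}$. Then $\Cov(\mathbf v_1)\succeq\sigma^2\mathbf I$, $L\gtrsim\Lambda$, and $4^m\le L^2/n$ for large $c_2$.
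\end{proof}

\begin{Corollary}[Solution of Problem~\ref{prob}, up to constants]
For every fixed $\kappa\ge3$, the law~\eqref{eq:law} holds. For a sequence $\Lambda_n\in[1,n]$, we have $\Delta(n,\Lambda_n)\to0$ if and only if $\Lambda_n=o(n/\log n)$. In that case, the local strategy is asymptotically optimal, uniformly over the class.
\end{Corollary}
\begin{proof}
Theorems~\ref{thm:exact}--\ref{thm:lower} and $J^{\mathrm{lin}}\le J(\gloc)$ give~\eqref{eq:law}. If $\Lambda_n=o(n/\log n)$, the bound in Theorem~\ref{thm:upper} tends to zero. Otherwise, $\Lambda_n\log n/n$ is bounded away from zero along a subsequence. There $\log(\Lambda_n^2/n)\ge\frac12\log n$ eventually, and Theorem~\ref{thm:lower} keeps $\Delta$ bounded away from zero.
\end{proof}

\begin{Remark}\label{rem:central}
\emph{Theorem~\ref{thm:exact} covers models in which decentralization is costly. In the scalar system above, let $n$ be even, let the agents share their initial states in independent pairs, and let all sensor noises be independent. Then we may take $\Lambda=2$. A centralized controller has estimation errors $1/3$ and $1/5$, and cost $22/45$. By Theorem~\ref{thm:upper}, $J^{\mathrm{opt}}=7/12-O(1/n)$. The optimal decentralized strategy is nevertheless exactly linear for all large $n$.}
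\end{Remark}

\section{Conclusions}\label{sec:conclusions}

We studied LQG deep structured teams with heterogeneous noises that are correlated across agents. Over the class defined by Assumptions~\ref{as:data} and~\ref{as:noise}, linear strategies are exactly optimal up to correlation of order $\sqrt n$, and they are uniformly asymptotically optimal precisely when the correlation is $o(n/\log n)$. Above the first threshold, a strategy built from one Riccati equation and local Kalman filters has the same worst-case order of loss as the best linear strategy.

The thresholds are determined up to constant factors, and our constants depend on the horizon. The logarithm in the lower bound, and hence the necessity of $\Lambda=o(n/\log n)$, uses senders whose first measurements agree up to sign. If the first sensor noise is also required to be jointly nondegenerate, the threshold $\sqrt n$ remains by Theorem~\ref{thm:lower}, but the loss above it is determined here only up to the logarithmic factor.

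\end{document}
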